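# Scouted Natural Policy Gradient and the Complexity of Relative Accuracy in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy optimization for Markov decision processes (MDPs) with many objectives whose values may be very small, so that accuracy must be measured relative to each value. Existing policy gradient guarantees are additive. In this regime they cost polynomially many iterations in the number of objectives $m$ or in the inverse $1/b$ of the smallest value. We propose Scouted Natural Policy Gradient (SNPG). For horizon $H$, it solves the max-min trade-off and MDPs with lower-bounded rewards to relative error $\epsilon$ in $\tilde O(H^2/\epsilon)$ exact policy evaluations. The dependence on $m$ and $1/b$ is polylogarithmic, and there is none on the number of states. A parameter-free subroutine attains proportional fairness at rate $O(H\log|\mathcal A|/T)$, without smoothing. Upper-bounded costs behave differently: meeting budgets $b$ within a factor of two takes $\tilde\Theta(b^{-1/2})$ evaluations at logarithmic horizon, even for randomized algorithms. The same construction shows that the factor $1/\epsilon$ in the bound for SNPG is necessary.

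## 1 Introduction

An agent with $m$ reward functions chooses a point in the region $\mathcal V$ of achievable value vectors. Zhou, Liu, Kalathil, Kumar and Tian [1] considered three ways to make this choice.

1. **Proportional fairness** [2]: for weights $\nu>0$, find $v\in\mathcal V$ with $\sum_i\nu_i(v_i'-v_i)/v_i\le0$ for all $v'\in\mathcal V$.
2. **Hard constraints** [3]: maximize $v_1$ subject to $v_i\ge b_i$ for $i\ge2$.
3. **Max-min trade-off**: for scales $c>0$, maximize $\min_i v_i/c_i$.

Their anchor-changing regularized natural policy gradient (ARNPG) has additive error $\tilde O(1/T)$, independent of the number of states and without ergodicity assumptions.

None of the three criteria depends on the units in which an objective is measured, but an additive guarantee does. If an objective is served only through rare transitions, its value $b$ is small, and an additive error above $b$ permits ignoring it entirely. The bounds of [1] then need order $1/(\epsilon b)$ iterations for relative error $\epsilon$. For proportional fairness they use the surrogate $\sum_i\nu_i\log(\delta+v_i)$ and carry a factor $1/\delta^2$.

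We ask whether this dependence on scale is necessary. The answer depends on the direction of the constraints. We call $v_i\ge b_i$ a *floor* and $v_i\le b_i$ a *ceiling*. Ceilings are the usual form of safety constraints.

**Main contributions**

1. We introduce SNPG (Section 3). Its regret against a policy is controlled by that policy's own value, rather than by the largest reward.
2. We solve all three criteria to relative accuracy at rate $\tilde O(1/T)$ (Section 4). The dependence on $m$ and on the scale is polylogarithmic, and for proportional fairness there is none. No Slater, coverage or ergodicity condition is used.
3. We show that no such result holds for ceilings, whose complexity at constant relative accuracy is $\tilde\Theta(b^{-1/2})$ (Section 5). We also show that the relative rate $1/T$ for floors is optimal up to logarithms.

### 1.1 Related works

Policy gradient guarantees for constrained MDPs are additive. Examples include the $O(1/\sqrt T)$ rate of [4], the $\tilde O(1/T)$ rate of [1], and the recent last-iterate rates of [5]. The cutting-plane method of [6] converges linearly under ergodicity, but its iteration count is linear in $m$. With one state, the additive max-min problem is a matrix game, whose complexity is $\tilde\Theta(\epsilon^{-2/3})$ [7, 8, 9].

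The closest results concern *width-independent* solvers for explicit packing and covering linear programs [10, 11]. Diakonikolas and Kornowski [12] recently improved their dependence on the error to $1/\epsilon$, in a study of the nearly tight oracle complexity of these programs. The one-state case of our Theorem 2 is therefore known. These solvers do not cover MDPs: the flow constraints have mixed signs, and the formulation over deterministic policies has $|\mathcal A|^{|\mathcal S|}$ columns.

Methods that call a planner as a black box need a number of calls polynomial in the width or in $m$ [13, 14], and this is necessary for such methods [15]. Flows on short deterministic paths admit polylogarithmic iteration counts [16]. We show that under stochastic transitions covering remains width-independent, while packing does not.

Several of our tools are classical.

- The update $\sigma'\propto\sigma Q$ is the expectation-maximization (EM) update of [17]. Its global convergence for one objective was proved in [18], with an instance-dependent rate. With one state, our Section 4.1 is Cover's algorithm [19], and our geometric-mean argument is related to the analysis in [20].
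- We use the state-wise regret decomposition of [21], fixed-share mixing [22], and fixed-point iteration for an implicit step [23].
- Our dual potential has the form of an Azéma–Yor process [24].
- Section 5 uses width reduction [25] and Savitch's midpoint recursion [26].

## 2 Preliminaries

**System model.** The finite state space is split into layers $\mathcal S_1,\dots,\mathcal S_H$, and the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. An episode starts at $s_1\sim\rho$ in $\mathcal S_1$ and moves one layer at a time according to a kernel $P$. There are $m$ rewards $r_i(s,a)\in[0,1]$.

For weights $\lambda\in\mathbb R^m$, let $V^\pi_\lambda$ and $Q^\pi_\lambda$ be the value functions of the reward $r_\lambda=\sum_i\lambda_ir_i$, and let $V^*_\lambda$ be the optimal value function. Let $v^\pi\in\mathbb R^m_{\ge0}$ be the vector of expected returns from $\rho$, and let $\mathcal V=\{v^\pi\}$.

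Mixtures and history-dependent policies do not enlarge $\mathcal V$. Their value vectors are attained by the Markov policy with the same state-action visitation [3]. In particular, $\mathcal V$ is convex.

A discounted MDP is covered by adding time to the state and using rewards $\gamma^{h-1}r_i$. Truncation at $H$ changes each value by at most $\gamma^H/(1-\gamma)$.

**Switching policies.** Let $\mathcal A_+=\mathcal A\cup\{\star\}$. Given a policy $\pi$ on $\mathcal A_+$ and a policy $\sigma$ on $\mathcal A$, the pair $(\pi,\sigma)$ follows $\pi$ until it selects $\star$. From that state onward it follows $\sigma$. Thus
$$Q^{\pi,\sigma}_\lambda(s,\star)=V^\sigma_\lambda(s),\qquad Q^{\pi,\sigma}_\lambda(s,a)=r_\lambda(s,a)+\mathbb E_{s'\sim P(\cdot|s,a)}V^{\pi,\sigma}_\lambda(s')\quad(a\in\mathcal A).$$

**Policy evaluation.** One *evaluation* takes a Markov or switching policy, weights $\lambda$, and an optional known extra reward $g$. It returns the value vector and the exact $Q$-function of $r_\lambda+g$. These are the quantities that ARNPG uses, with $g$ accounting for its KL term. For an explicit MDP, an evaluation is one forward and one backward sweep, and takes time linear in the input size.

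**Notations.** Vector inequalities are coordinatewise, and $[K]=\{1,\dots,K\}$. The KL-divergence is $D(\cdot\|\cdot)$. The symbol $\tilde O$ hides polylogarithmic factors in $m,|\mathcal A|,H,1/\epsilon$ and $1/b$. It never hides a dependence on $|\mathcal S|$.

## 3 Scouted natural policy gradient

Dividing $r_i$ by its target $b_i$ makes the rewards large. In this section, therefore, rewards are arbitrary nonnegative numbers, and the return of each objective from any state is at most $W\ge1$.

A single step size for all states would have to be of order $1/W$. We instead give each state a temperature $w(s)$, the inverse of its step size, equal to a multiple of the largest $Q$-value seen there. This keeps the updates stable. However, the regret at $s$ becomes proportional to $w(s)$, which may far exceed the value that the comparator policy earns from $s$.

A second policy, the *scout*, removes this difficulty. It tracks a constant fraction of the optimal value at every state, and the main policy may hand control to it through $\star$. If the temperature at $s$ becomes large, the scout has already earned a large value from $s$ over a long interval. The gain from that interval pays for the temperature.

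**The scout.** For $\xi\in[0,1)$, define $\sigma'=\mathrm{EM}_\xi(\sigma,\lambda)$ by
$$\sigma'(a|s)=(1-\xi)\,\sigma(a|s)\frac{Q^\sigma_\lambda(s,a)}{V^\sigma_\lambda(s)}+\frac{\xi}{|\mathcal A|},$$
with $\sigma'(\cdot|s)=\sigma(\cdot|s)$ when $V^\sigma_\lambda(s)=0$.

**SNPG.** For $K\ge2$ macro steps, set
$$\alpha=16H,\qquad \Gamma=3+\log(K|\mathcal A_+|),\qquad B=\lceil6\alpha\Gamma H\rceil,\qquad \eta=\frac1{2B}.$$
At step $k$, the criterion supplies a *dual rule* $\Lambda_k$ that maps value vectors to weights. Its $i$-th coordinate depends only on $v_i$, and it must satisfy
$$0<\Lambda_k(v)\le e^\eta\lambda_{k-1},\qquad |\Lambda_k(v)_i-\Lambda_k(v')_i|\le\lambda_{k-1,i}\,|\log(v_i/v_i')|\quad(v_i,v_i'>0).\tag{1}$$

> **Algorithm 1: SNPG**
>
> Initialize the anchor $\bar\pi_1$ and the scout $\sigma_1$ as uniform policies. Set $\lambda_0=\mathbf 1$ and $w_0\equiv\alpha$.
>
> For $k=1,\dots,K$:
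>
> 1. Set $w_k(s)=\max\{w_{k-1}(s),\ \alpha\max_{a\in\mathcal A_+}Q^{\bar\pi_k,\sigma_k}_{\lambda_{k-1}}(s,a)\}$.
> 2. *(Inner loop.)* Starting from $x=0$, apply $x\leftarrow\mathcal T_k(x)$ a total of $\lceil\log_2K\rceil$ times, where
> $$\pi_x(a|s)\propto\bar\pi_k(a|s)e^{x(s,a)},\qquad \mathcal T_k(x)(s,a)=\frac{Q^{\pi_x,\sigma_k}_{\Lambda_k(v^{\pi_x,\sigma_k})}(s,a)}{w_k(s)}.$$
> 3. Set $\pi_k=\pi_x$, $v_k=v^{\pi_k,\sigma_k}$ and $\lambda_k=\Lambda_k(v_k)$.
> 4. Set $\bar\pi_{k+1}=(1-\frac1K)\pi_k+\frac1{K|\mathcal A_+|}$ and $\sigma_{k+1}=\mathrm{EM}_{1/K}(\sigma_k,\lambda_k)$.
>
> Return the uniform mixture of the policies $(\pi_k,\sigma_k)$.

Each macro step uses $2\lceil\log_2K\rceil+3$ evaluations.

### 3.1 Theoretical guarantee of SNPG

The scout has a multiplicative guarantee that holds at every state and for every sequence of weights.

**Proposition 1.** *Let $\lambda_1,\dots,\lambda_n>0$ have coordinatewise geometric mean $\bar\lambda$. Let $\sigma_{k+1}=\mathrm{EM}_\xi(\sigma_k,\lambda_k)$, and suppose that all probabilities of $\sigma_1$ are at least $p>0$. Then, with $\theta=(1-\xi)p^{1/n}$,*
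$$\Big(\prod_{k=1}^nV^{\sigma_k}_{\lambda_k}(s)\Big)^{1/n}\ge\theta^H\,V^*_{\bar\lambda}(s)\qquad\text{for every state }s.$$
*The same holds with $\rho$ in place of $s$.*

The next inequality plays the role that Proposition 1 of [1] plays for ARNPG.

**Proposition 2.** *Suppose the dual rules satisfy (1), and let $\mu\ge\lambda_k$ for all $k\in[K]$. Then every policy $\pi$ satisfies*
$$\sum_{k=1}^K\langle\lambda_k,v^\pi-v_k\rangle\le B\big(\langle\mu,v^\pi\rangle+mW\big).\tag{2}$$

*Remark.* The term $mW$ in (2) does not grow with the weights. Our weights will be exponential in the accumulated violation, so $mW$ will enter the final bound only through its logarithm.

*Proof sketch of Proposition 2.* The inner loop is a contraction, so it computes an implicit mirror step. The regret at $s$ on any interval is then $O(\alpha\Gamma u(s))$, where $u(s)$ is the peak optimal value at $s$. Because weights rise slowly, the scout earns at least $Bu(s)/2$ during the $B$ steps before a large peak. We compare with $\pi$, but switch to the scout during these intervals in one suitably chosen layer. The gain cancels the regret of all layers. Appendix B gives the proof.

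## 4 Theoretical applications

### 4.1 Proportional fairness

Let $\nu>0$ with $\sum_i\nu_i=1$, and assume that each objective has positive value under some policy. Here the scout alone suffices. Starting from the uniform policy $\sigma_1$, iterate
$$\lambda_{k,i}=\nu_i/v_i^{\sigma_k},\qquad\sigma_{k+1}=\mathrm{EM}_0(\sigma_k,\lambda_k).\tag{3}$$
This method has no step size and uses two evaluations per iteration.

**Theorem 1.** *Let $\bar v=\frac1K\sum_{k=1}^Kv^{\sigma_k}$. For every $K\ge1$ and every $v\in\mathcal V$,*
$$\sum_i\nu_i\frac{v_i-\bar v_i}{\bar v_i}\le|\mathcal A|^{H/K}-1,\qquad\quad\sum_i\nu_i\log\frac{v_i}{v_i^{\sigma_K}}\le\frac{H\log|\mathcal A|}{K}.$$

The first bound controls the defining inequality of proportional fairness. It is at most $2H\log|\mathcal A|/K$ once $K\ge H\log|\mathcal A|$. The second bound holds for the last iterate. Neither involves $m$, $\nu$ or the size of the values.

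### 4.2 Reward floors

Given $b_1,\dots,b_m>0$, we seek a policy with $v_i\ge b_i$ for all $i$. Put $b=\min_ib_i$ and run SNPG on the rewards $r_i/b_i$, so that $W=H/b$.

For each objective, the dual rule stores the accumulated shortfall $z$ and its running maximum $M$. Starting from $z_0=M_0=0$, define coordinatewise
$$z_k=z_{k-1}+\eta(1-v_k),\qquad M_k=\max\{M_{k-1},z_k\},\qquad\lambda_k=\exp(z_k-M_k/2).\tag{4}$$
Let $\Lambda_k$ be the resulting map $v_k\mapsto\lambda_k$. The correction $-M_k/2$ makes the dual potential control the largest past weights, which are the quantities appearing in (2).

**Theorem 2.** *Suppose some policy meets all the floors. For any $K\ge2$, the value vector $\bar v$ of the output of SNPG with rule (4) satisfies, in the original units,*
$$\bar v_i\ge\Big(1-\frac{4B\log(5mH/b)}{K}\Big)b_i\qquad\text{for all }i\in[m],$$
*where $B=O(H^2\log(K|\mathcal A|))$. Hence $\tilde O(H^2/\epsilon)$ evaluations give $\bar v_i\ge(1-\epsilon)b_i$ for all $i$.*

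For a discounted MDP, truncate so that $\gamma^H/(1-\gamma)\le\epsilon b$, and use the floors $(1-\epsilon)b_i$. Relative error $2\epsilon$ then takes $\tilde O((1-\gamma)^{-2}\epsilon^{-1})$ evaluations of time-dependent policies.

### 4.3 Hard constraints and max-min trade-off

Both remaining criteria reduce to floors by a one-dimensional search.

**Corollary 1.** *In each case below, suppose the problem is feasible with optimum $\mathrm{OPT}>0$. Then $\tilde O(H^2/\epsilon)$ evaluations find a policy with the stated guarantee, without prior knowledge of $\mathrm{OPT}$.*

1. *Hard constraints: $v_1\ge(1-\epsilon)\mathrm{OPT}$ and $v_i\ge(1-\epsilon)b_i$ for $i\ge2$. Here $b=\min\{\mathrm{OPT},b_2,\dots,b_m\}$.*
2. *Max-min trade-off: $\min_iv_i/c_i\ge(1-\epsilon)\mathrm{OPT}$. Here $b=\mathrm{OPT}\cdot\min_ic_i$.*

## 5 Cost ceilings and lower bounds

We now read the $r_i$ as costs and require $v_i\le b_i$, with $b=\min_ib_i\in(0,H]$. Replacing $r_i$ by $1-r_i$ gives floors but does not preserve relative accuracy.

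For $H=1$ this is a mixed packing and covering program, which is solvable in polylogarithmically many iterations at constant accuracy [11]. For general $H$ we obtain the following bound.

**Theorem 3.** *Suppose some policy meets all the ceilings, and let $\epsilon\in(0,1]$. A deterministic algorithm finds a policy with $v_i\le(1+\epsilon)b_i$ for all $i$ using*
$$\tilde O\Big(\frac{H^2}{\epsilon\sqrt b}+\frac H{\epsilon^2}\Big)$$
*evaluations.*

Neither the factor $b^{-1/2}$ here nor the factor $1/\epsilon$ in Theorem 2 can be improved beyond logarithms.

**Theorem 4.** *Let $K$ be a sufficiently large power of two. Consider feasible instances with known transitions, $H=\log_2K+2$, and $m,|\mathcal S|,|\mathcal A|\le K^{14}$. Every randomized algorithm that succeeds with probability at least $2/3$ needs at least $K$ evaluations in the worst case for each of the following tasks.*

1. *Given the common ceiling $b=1/(8K^2)$, find a policy with $v_i\le2b$ for all $i$.*
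2. *Given the common floor $b'=1/K-1/(8K^2)$ and $\epsilon=1/(8K)$, find a policy with $v_i\ge(1-\epsilon)b'$ for all $i$.*

At these instance sizes and constant relative accuracy, floors of size $b$ take $\operatorname{polylog}(1/b)$ evaluations, whereas ceilings of size $b$ take $\tilde\Theta(b^{-1/2})$.

The lower bound uses random transitions to fold a path of length $K$ into an episode of length $\log_2K+2$. The ceilings force the policy to follow one hidden path, and each evaluation reveals essentially one more vertex of it.

## 6 Conclusion and future works

Proportional fairness, reward constraints and the max-min trade-off all admit policy gradient methods with relative error $\tilde O(1/T)$ and at most polylogarithmic dependence on scale. Small cost budgets provably do not.

Our upper bounds assume exact evaluations, and apart from the last-iterate bound in Theorem 1 they concern mixtures. The lower bounds count scalarized $Q$-functions, so they do not apply when one call returns all $m$ of them. The optimal dependence on $H$ remains open, as does the joint dependence on $\epsilon$ and $b$ for ceilings.

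## Appendix A. Supporting lemmas

For Algorithm 1, write $Q_k=Q^{\pi_k,\sigma_k}_{\lambda_k}$ and $V_k=V^{\pi_k,\sigma_k}_{\lambda_k}$. Let $x_k$ be the final $x$ of macro step $k$, so that $\mathcal T_k(x_k)=Q_k/w_k$. Note that $\eta\le1/192$. Lemmas 1 and 2 assume (1).

**Lemma 1 (inner loop).** $\|Q_k/w_k-x_k\|_\infty\le1/(8K)$.

*Proof.* Let $\mathcal X=[0,2/\alpha]^{\mathcal S\times\mathcal A_+}$, and abbreviate $Q^x_\lambda=Q^{\pi_x,\sigma_k}_\lambda$. For $x\in\mathcal X$ we have $\pi_x\le e^{2/\alpha}\bar\pi_k$. An episode contains at most $H$ choices by $\pi_x$, and rewards are nonnegative. Step 1 of the algorithm therefore gives
$$0\le Q^x_\lambda(s,a)\le e^{2H/\alpha+\eta}\,\frac{w_k(s)}\alpha\le\frac{2w_k(s)}\alpha\qquad\text{whenever }0\le\lambda\le e^\eta\lambda_{k-1}.\tag{5}$$
So $\mathcal T_k$ maps $\mathcal X$ into itself.

Take $x,x'\in\mathcal X$ with $\|x-x'\|_\infty=\Delta$, and let $\lambda,\lambda'$ be the corresponding outputs of $\Lambda_k$. The two policies agree within a factor $e^{2\Delta}$, so their values for any nonnegative reward agree within a factor $e^{2H\Delta}$. In particular, a value that is zero under one policy is zero under both. By (1), $|\lambda-\lambda'|\le2H\Delta\lambda_{k-1}$. Using (5) and $|y-y'|\le\max\{y,y'\}|\log(y/y')|$, we get
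$$|Q^x_\lambda-Q^{x'}_{\lambda'}|\le Q^x_{|\lambda-\lambda'|}+|Q^x_{\lambda'}-Q^{x'}_{\lambda'}|\le\frac{8H\Delta\,w_k}\alpha=\frac{\Delta\,w_k}2.$$
Thus $\mathcal T_k$ is a $\frac12$-contraction. The initial residual is at most $2/\alpha\le1/8$, and it is halved $\lceil\log_2K\rceil$ times. ∎

**Lemma 2 (interval regret).** *For every state $s$, action $a\in\mathcal A_+$ and interval $I\subseteq[K]$,*
$$\sum_{k\in I}\big(Q_k(s,a)-V_k(s)\big)\le\Gamma w_K(s).$$

*Proof.* Omit $s$ from the notation, and write $\pi_k=\bar\pi_ke^{x_k}/Z$. Then
$$\log Z=\langle\pi_k,x_k\rangle-D(\pi_k\|\bar\pi_k)\le\langle\pi_k,x_k\rangle.$$
Let $\ell_k=-\log\bar\pi_k(a)\in[0,\log(K|\mathcal A_+|)]$. Since $\bar\pi_{k+1}\ge(1-1/K)\pi_k$,
$$x_k(a)-\langle\pi_k,x_k\rangle\le\log\frac{\pi_k(a)}{\bar\pi_k(a)}\le\ell_k-\ell_{k+1}+\frac2K.$$
Lemma 1 now gives $Q_k(a)-V_k\le w_k(\ell_k-\ell_{k+1}+3/K)$. The sequence $w_k$ is nondecreasing, so summation by parts bounds $\sum_{k\in I}w_k(\ell_k-\ell_{k+1})$ by $w_K\log(K|\mathcal A_+|)$. The remaining terms total at most $3w_K$. ∎

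**Lemma 3 (dual rule).** *Rule (4) satisfies (1). With $\mu=\exp(M_K/2)$, we have $\lambda_k\le\mu$ for all $k\le K$, and*
$$\mu_i-2\le\eta\sum_{k=1}^K\lambda_{k,i}(1-v_{k,i})\qquad\text{for all }i.\tag{6}$$

*Proof.* Fix a coordinate and a step $k$. Put $M=M_{k-1}$ and $\varphi(z)=z-\max\{z,M\}/2$. The function $\varphi$ has slopes $1$ and $1/2$, and $e^{\varphi(z_{k-1})}=\lambda_{k-1}$. Hence
$$\Lambda_k(v)=e^{\varphi(z_{k-1}+\eta-\eta v)}\le\lambda_{k-1}e^{\eta-\eta v/2}.$$
The derivative of $\Lambda_k$ with respect to $\log v$ has magnitude at most
$$\eta v\,\Lambda_k(v)\le2e^{\eta-1}\lambda_{k-1}\le\lambda_{k-1}.$$
This proves (1). Since $z_k\le M_k$, we also have $\lambda_k\le e^{M_k/2}\le\mu$.

Define $\Psi(z)=e^{z-M/2}+e^{M/2}$ for $z\le M$, and $\Psi(z)=2e^{z/2}$ for $z\ge M$. Its derivative $e^{\varphi}$ is increasing, so $\Psi$ is convex. For both $j=k-1$ and $j=k$, we have $\Psi(z_j)=\lambda_j+e^{M_j/2}$. Therefore
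$$(\lambda_k+e^{M_k/2})-(\lambda_{k-1}+e^{M_{k-1}/2})\le\Psi'(z_k)(z_k-z_{k-1})=\eta\lambda_k(1-v_k).$$
Summing over $k$ and using $\lambda_0+e^{M_0/2}=2$ gives (6). ∎

## Appendix B. Proof in Section 3

### B.1 Proof of Proposition 1

Write $\mathsf G$ for the geometric mean over $k\in[n]$. We first claim that, for all $s$ and $a$,
$$\mathsf G\big[V^{\sigma_k}_{\lambda_k}(s)\big]\ge\theta\,\mathsf G\big[Q^{\sigma_k}_{\lambda_k}(s,a)\big].$$
This is trivial if one of the $Q$-values is zero. Otherwise all $\sigma_k(a|s)$ and $V^{\sigma_k}_{\lambda_k}(s)$ are positive, by induction on $k$. The claim then follows from
$$1\ge\sigma_{n+1}(a|s)\ge p(1-\xi)^n\prod_{k=1}^n\frac{Q^{\sigma_k}_{\lambda_k}(s,a)}{V^{\sigma_k}_{\lambda_k}(s)}.$$

The geometric mean is concave and homogeneous, and hence superadditive on nonnegative sequences. Applying this to the Bellman equation gives, for every $a$,
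$$\mathsf G\big[V^{\sigma_k}_{\lambda_k}(s)\big]\ge\theta\Big(r_{\bar\lambda}(s,a)+\sum_{s'}P(s'|s,a)\,\mathsf G\big[V^{\sigma_k}_{\lambda_k}(s')\big]\Big).$$
Since $\theta\le1$, backward induction over the layers proves the statement for states. One more application of superadditivity proves it for $\rho$. ∎

### B.2 Proof of Proposition 2

We may take $\pi$ to be Markov. Define
$$u(s)=\max\Big\{1,\ \max_{0\le k\le K}V^*_{\lambda_k}(s)\Big\}.$$
A switching policy cannot exceed the optimal value, so $w_K\le\alpha u$.

**Step 1: the gain of the scout.** We show that each state $s$ has an interval $I_s\subseteq[K]$ of length at most $B$ such that
$$\sum_{k\in I_s}V^{\sigma_k}_{\lambda_k}(s)\ge\frac B2u(s)-BmW.\tag{7}$$
If $u(s)\le2mW$, take $I_s=\emptyset$.

Otherwise $u(s)=V^*_{\lambda_j}(s)$ for some $j$. By (1), this value is at most $e^{\eta j}mW$, so $j>(\log2)/\eta>B$. Take $I_s=\{j-B+1,\dots,j\}$. On this interval, (1) gives
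$$\lambda_k\ge e^{-\eta B}\lambda_j=e^{-1/2}\lambda_j.$$
Apply Proposition 1 on $I_s$ with $\xi=1/K$ and $p=1/(K|\mathcal A|)$. Since $B\le K$, we have $\theta^B\ge p/4\ge e^{-\Gamma}$, and so $\theta^H\ge e^{-1/96}$. By the arithmetic-geometric mean inequality, the left side of (7) is at least $Be^{-1/96-1/2}u(s)\ge Bu(s)/2$.

**Step 2: the regret from one state.** All expectations below are along $\pi$. For $s\in\mathcal S_h$, telescoping the Bellman equation gives
$$V^\pi_{\lambda_k}(s)-V_k(s)=\mathbb E\Big[\sum_{t\ge h}\big(Q_k(s_t,a_t)-V_k(s_t)\big)\,\Big|\,s_h=s\Big].\tag{8}$$
Let $E_I(s)$ be the sum of (8) over $k\in I$. By Lemma 2, every interval $I$ satisfies
$$E_I(s)\le U(s):=\alpha\Gamma\,\mathbb E\Big[\sum_{t\ge h}u(s_t)\,\Big|\,s_h=s\Big].$$
On $I_s$ we instead apply Lemma 2 to the action $\star$, for which $Q_k(s,\star)=V^{\sigma_k}_{\lambda_k}(s)$. Together with (7) and $\lambda_k\le\mu$, this gives
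$$E_{I_s}(s)\le BV^\pi_\mu(s)+\alpha\Gamma u(s)-\frac B2u(s)+BmW.$$
The complement of $I_s$ in $[K]$ consists of at most two intervals, and $\alpha\Gamma u(s)\le U(s)$. Hence
$$E_{[K]}(s)\le3U(s)+BV^\pi_\mu(s)-\frac B2u(s)+BmW.\tag{9}$$

**Step 3: the choice of a layer.** Choose $h$ to maximize $\mathbb E\,u(s_h)$, and call the maximum $\bar u$. Apply (8) from the initial distribution. Use Lemma 2 in the layers before $h$, and use (9) in layer $h$. Rewards are nonnegative, so $\mathbb E\,V^\pi_\mu(s_h)\le\langle\mu,v^\pi\rangle$. We obtain
$$\begin{aligned}\sum_k\langle\lambda_k,v^\pi-v_k\rangle&\le\alpha\Gamma(h-1)\bar u+\mathbb E\,E_{[K]}(s_h)\\&\le\Big(3\alpha\Gamma H-\frac B2\Big)\bar u+B\langle\mu,v^\pi\rangle+BmW.\end{aligned}$$
The first term is nonpositive by the choice of $B$. ∎

## Appendix C. Proof in Section 4

### C.1 Proof of Theorem 1

We first check that (3) is well defined. The uniform policy gives every objective a positive value. Consider a trajectory prefix that has positive probability under $\sigma_k$ and ends in a positive reward. All $Q$-values along it are positive, so it also has positive probability under $\sigma_{k+1}$. Hence $v^{\sigma_k}>0$ for all $k$.

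Let $g_i=(\prod_kv_i^{\sigma_k})^{1/K}\le\bar v_i$. Then $\bar\lambda_i=\nu_i/g_i$, and $V^{\sigma_k}_{\lambda_k}(\rho)=1$ for every $k$. Proposition 1 with $\xi=0$ and $p=1/|\mathcal A|$ yields
$$\sum_i\nu_i\frac{v_i}{g_i}\le|\mathcal A|^{H/K}\qquad\text{for all }v\in\mathcal V.\tag{10}$$
This proves the first claim.

Let $F(v)=\sum_i\nu_i\log v_i$. Jensen's inequality applied to (10) gives
$$F(v)-\frac1K\sum_kF(v^{\sigma_k})\le\frac{H\log|\mathcal A|}K.$$
It remains to show that $F(v^{\sigma_k})$ is nondecreasing, which is the usual EM argument.

Put $\sigma=\sigma_k$ and $\sigma'=\sigma_{k+1}$. Let $d(s)$ be the probability that $\sigma$ visits $s$, and let $Q_i^\sigma$ be the $Q$-function of $r_i$. Give each prefix $\tau=(s_1,a_1,\dots,s_h,a_h)$ the weight $\Pr^\sigma(\tau)r_i(s_h,a_h)/v_i^\sigma$. These weights sum to one. Jensen's inequality for the likelihood ratio of $\tau$ gives
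$$\log\frac{v_i^{\sigma'}}{v_i^\sigma}\ge\sum_{s,a}\frac{d(s)\sigma(a|s)Q_i^\sigma(s,a)}{v_i^\sigma}\log\frac{\sigma'(a|s)}{\sigma(a|s)},$$
where terms with zero coefficient are omitted. Multiply by $\nu_i$ and sum over $i$. By (3), the right side becomes
$$\sum_sd(s)V^\sigma_{\lambda_k}(s)\,D\big(\sigma'(\cdot|s)\,\|\,\sigma(\cdot|s)\big)\ge0.\qquad∎$$

### C.2 Proof of Theorem 2

We work with the normalized rewards. Let $v^*$ be the value vector of a feasible policy, so that $1\le v_i^*\le W$. Take $\mu$ from Lemma 3.

Since $v_{k,i}\ge0$, inequality (6) implies $\mu_i-2\le\eta\sum_k\lambda_{k,i}$. Multiply this by $v_i^*-1\ge0$ and add (6). The result is
$$(\mu_i-2)v_i^*\le\eta\sum_k\lambda_{k,i}(v_i^*-v_{k,i}).$$
Sum over $i$ and apply Proposition 2, recalling that $\eta B=1/2$:
$$\langle\mu,v^*\rangle-2mW\le\tfrac12\big(\langle\mu,v^*\rangle+mW\big).$$
Thus $\mu_i\le\langle\mu,v^*\rangle\le5mW$ for every $i$. It follows that
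$$\sum_{k=1}^K(1-v_{k,i})=\frac{z_{K,i}}\eta\le\frac{M_{K,i}}\eta=4B\log\mu_i\le4B\log(5mW).$$
Dividing by $K$ and returning to the original units proves the theorem. ∎

### C.3 Proof of Corollary 1

For a trial value $\tau$, use the floors $(\tau,b_2,\dots,b_m)$ in the first case and $\tau c$ in the second. Run SNPG for relative error $\epsilon/2$, and *accept* $\tau$ if the output attains that error. By Theorem 2, every $\tau\le\mathrm{OPT}$ is accepted.

Start from the upper bound $\tau=H$ in the first case and $\tau=H/\max_ic_i$ in the second. If it is accepted, we are done. Otherwise halve $\tau$ until it is accepted. Then bisect between an accepted and a rejected value until their ratio is at most $1+\epsilon/2$.

The final accepted value is at least $\mathrm{OPT}/(1+\epsilon/2)$, so its policy has the claimed accuracy. All trial values are at least $\mathrm{OPT}/2$, and there are $O(\log(2H/(b\epsilon)))$ trials. ∎

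## Appendix D. Proof in Section 5

### D.1 Proof of Theorem 3

Divide cost $i$ by $b_i$. The total cost of every trajectory then lies in $[0,W]$, where $W=H/b$. Let $\pi^*$ be a feasible Markov policy.

Let $\mathcal K(\pi\|\pi')$ be the KL-divergence between the trajectory laws of two policies. The algorithm maintains an anchor $p$, initially uniform, with
$$\mathcal K(\pi^*\|p)\le\Gamma_0:=H\log|\mathcal A|.$$

**Regularized step.** For $y$ in the probability simplex and $\theta\ge0$, define backward in time
$$q(s,a)=\theta r_y(s,a)+\mathbb E\,J(s'),\qquad J(s)=-\log\sum_ap(a|s)e^{-q(s,a)},$$
with $J=0$ after the last layer. Set $p_\theta(a|s)=p(a|s)e^{J(s)-q(s,a)}$.

Computing $p_\theta$ takes $H$ evaluations. Indeed, once $p_\theta$ is known after layer $h$, the values $q$ on layer $h$ are its $Q$-values with the extra reward $\log(p_\theta/p)$ on the later layers.

Write $f(\theta)=\langle y,v^{p_\theta}\rangle$. Telescoping $J$ along any policy $\pi$ gives
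$$\theta\langle y,v^\pi\rangle+\mathcal K(\pi\|p)=\theta f(\theta)+\mathcal K(p_\theta\|p)+\mathcal K(\pi\|p_\theta).\tag{11}$$
This is the exact form of the fundamental inequality of [1].

Taking $\pi=\pi^*$ in (11) gives $f(\theta)\le1+\Gamma_0/\theta$. Next apply (11) at $\theta$ with $\pi=p_{\theta'}$, and at $\theta'$ with $\pi=p_\theta$. Adding the two identities and using Pinsker's inequality gives
$$(\theta'-\theta)\big(f(\theta)-f(\theta')\big)\ge\frac4{W^2}\big(f(\theta)-f(\theta')\big)^2.$$
So $f$ is $W^2/4$-Lipschitz.

**Projection.** The operation $\mathrm{Project}(y)$ does nothing if $f(0)\le1+\epsilon$. Otherwise it bisects $[0,\Gamma_0/\epsilon]$ to find $\theta$ with $1\le f(\theta)\le1+\epsilon$, and replaces $p$ by $p_\theta$. This takes $\tilde O(H)$ evaluations. By (11), it decreases $\mathcal K(\pi^*\|p)$ by at least $\mathcal K(p_\theta\|p)$, so the invariant is preserved.

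Let $R\ge8$, and suppose $f(0)>R$. The triangle inequality in $\ell_2$, followed by the bound of squared Hellinger distance by KL-divergence, gives
$$\frac R4\le\big(\sqrt{f(0)}-\sqrt{f(\theta)}\big)^2\le W\sum_\tau\Big(\sqrt{\Pr\nolimits^p(\tau)}-\sqrt{\Pr\nolimits^{p_\theta}(\tau)}\Big)^2\le W\mathcal K(p_\theta\|p).$$
Hence at most $4W\Gamma_0/R$ projections can start with $f(0)>R$.

**Outer loop.** Put $\kappa=\epsilon/R$ and $N=\lceil R\log(2m)/\epsilon^2\rceil$. In round $n\le N$, set $y_n\propto\exp(\kappa\sum_{j<n}v_j)$ and proceed as follows.

1. Call $\mathrm{Project}(y_n)$.
2. If $v_i^p>R$ for some $i$, call $\mathrm{Project}(e_i)$ and return to step 1.
3. Otherwise record $p$ and set $v_n=v^p$.

Every round ends with $0\le v_n\le R$ and $\langle y_n,v_n\rangle\le1+\epsilon$. Since $e^x\le1+(1+\epsilon)x$ on $[0,\epsilon]$,
$$\sum_i\exp\Big(\kappa\sum_{n\le N}v_{n,i}\Big)\le m\exp\big((1+\epsilon)^2\kappa N\big).$$
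The uniform mixture of the recorded policies therefore has all costs at most $(1+\epsilon)^2+\epsilon\le1+4\epsilon$.

There are at most $N+8W\Gamma_0/R$ projections. Choosing $R=8+\epsilon\sqrt{W\Gamma_0}$ and replacing $\epsilon$ by $\epsilon/4$ proves the theorem. ∎

### D.2 Proof of Theorem 4

Set $n=K^6$, $\beta=1/(16K)$ and $\varsigma=\beta/\sqrt K$.

**Transitions.** The action set is $[n]$. Apart from the initial state, the states are triples $(I,i,j)$, where $I$ is a dyadic subinterval of $(0,K]$ with integer endpoints and $i,j\in[n]$.

- From the initial state, action $j$ leads to $((0,K],1,j)$.
- From $((l,r],i,j)$ with $r-l\ge2$ and midpoint $t$, action $a$ leads to $((l,t],i,a)$ or $((t,r],a,j)$, each with probability $1/2$.

The last layer consists of the leaves $((k-1,k],i,j)$, which we denote by $(k,i,j)$.

Under any policy, the index $k$ of the leaf is uniform on $[K]$. Let $f_k$ be the conditional law of $(i,j)$ given $k$. These laws have three properties.

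- Under $f_1$, we have $i=1$.
- The law of $j$ under $f_K$ is the law of the first action.
- For $k<K$, the law of $j$ under $f_k$ equals the law of $i$ under $f_{k+1}$.

For the third property, both labels are the action taken at the interval with midpoint $k$, and the later coin flips are independent of that action.

**Costs.** Put $x_0=1$. Draw $x_1,\dots,x_K$ and $\ell_1,\dots,\ell_K$ independently and uniformly from $[n]$. For each $k\in[K]$, define two matrices of *level* $k$:
$$X_k=e_{\ell_k}e_{x_{k-1}}^\top+G_k\in\mathbb R^{n\times n},\qquad Y_k=e_{\ell_k}e_{(x_{k-1},x_k)}^\top+G_k'\in\mathbb R^{n\times n^2}.$$
All entries of $G_k$ and $G_k'$ are independent $\mathcal N(0,\varsigma^2)$ variables.

The objectives are the pairs $(k,\ell)\in[K]\times[n]$. Objective $(k,\ell)$ has cost
$$\tfrac12\big(2\beta+X_k(\ell,i)-Y_k(\ell,(i,j))\big)$$
at the leaf $(k,i,j)$, whatever the action, and cost zero elsewhere.

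With probability at least $1-4Kn^3e^{-K/2}=1-o(1)$, all noise entries have magnitude at most $\beta$. Call the instance *valid* in that case. The cost above then equals
$$\tfrac12\,\mathbf 1\{\ell=\ell_k,\ i=x_{k-1},\ j\ne x_k\}$$
plus a number in $[0,2\beta]$, so it lies in $[0,1]$.

**A solution identifies $x_K$.** Consider a valid instance. The policy that first plays $x_K$, and then plays $x_t$ at each midpoint $t$, reaches only the leaves $(k,x_{k-1},x_k)$. All its costs are at most $2\beta/K=b$, so the instance is feasible.

Conversely, suppose a policy has all costs at most $2b$. Objective $(k,\ell_k)$ gives
$$f_k(i=x_{k-1},\ j\ne x_k)\le8\beta.$$
By the three properties above and induction, $f_k(j=x_k)\ge1-8\beta k$. The first action therefore equals $x_K$ with probability at least $1/2$.

For the second task, give objective $(k,\ell)$ reward one minus its cost on the leaves with index $k$, and zero elsewhere. Its value is $1/K$ minus its expected cost. The floor $b'=1/K-b$ is then feasible. Meeting it to relative error $1/(8K)$ forces every expected cost to be at most $b+1/(8K^2)=2b$.

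For both tasks, it thus suffices to prove the following claim.

*Claim.* A deterministic algorithm with $K-1$ evaluations outputs a policy that puts mass at least $1/2$ on the first action $x_K$ with probability $o(1)$, uniformly over algorithms.

Randomized algorithms are covered by conditioning on their seed. We extend the algorithm arbitrarily to invalid instances.

**Evaluations are matrix-vector products.** The value vector is determined by the products of $X_k$ with the first marginal of $f_k$, and of $Y_k$ with $f_k$. The scalarized costs are determined by the products of $X_k^\top$ and $Y_k^\top$ with the $k$-th block of $\lambda$. Since $P$ is known, they also determine the $Q$-function. We may therefore let each evaluation return one left and one right product with each of the $2K$ matrices.

Write any one of these matrices as $S+G$, where $S=e_\ell e_c^\top$ is its planted entry. Let $\Pi^L_t$ and $\Pi^R_t$ project onto the spans of its first $t$ left and right query vectors. The first $t$ answers are equivalent to its orthogonal projection, in the Frobenius inner product, under the map
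$$\Pi_t(Z)=\Pi^L_tZ+Z\Pi^R_t-\Pi^L_tZ\Pi^R_t.$$
These projections are nested, and
$$\|\Pi_tS\|_F^2\le\|\Pi^L_te_\ell\|^2+\|\Pi^R_te_c\|^2.\tag{12}$$

**A delayed experiment.** For a matrix of level $k$, answer evaluation $t$ using $G$ if $t<k$, and using $G+S-\Pi_{k-1}S$ if $t\ge k$. The matrix $S-\Pi_{k-1}S$ is invisible to the first $k-1$ evaluations. Hence all answers agree with the single matrix $G+S-\Pi_{k-1}S$.

By induction, the first $t$ answers in this experiment depend only on the noise and on $(x_j,\ell_j)_{j\le t}$. This has two consequences.

First, the output is independent of $x_K$. It therefore puts mass at least $1/2$ on $x_K$ with probability at most $2/n$.

Second, for $k\ge2$, the query vectors of the first $k-1$ evaluations depend only on the first $k-2$ answers. They are thus independent of $(x_{k-1},x_k,\ell_k)$. By (12), each matrix of level $k$ satisfies
$$\mathbb E\|\Pi_{k-1}S\|_F^2\le2K/n.\tag{13}$$
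For $k=1$ the left side is zero.

**Comparison of the experiments.** Condition on all $x_k$ and $\ell_k$. Reveal each matrix through its successive components under $\Pi_t-\Pi_{t-1}$ for $t=1,\dots,K-1$, and then reveal the orthogonal remainder. In both experiments, the next subspace is the same function of the previously revealed components.

Given the past, each new component is Gaussian with covariance $\varsigma^2I$ on that subspace. In the original experiment its mean is the corresponding component of $S$. In the delayed experiment the mean is the same, except that it is zero for $t<k$.

The chain rule and (13) now bound the divergence between the two joint laws of the hidden variables and the matrices:
$$D(\text{delayed}\,\|\,\text{original})=\frac1{2\varsigma^2}\sum_{\text{matrices}}\mathbb E\|\Pi_{k-1}S\|_F^2\le\frac{2K^2}{\varsigma^2n}=\frac{512}K.$$
By Pinsker's inequality, the probability in the claim is at most $2/n+16/\sqrt K=o(1)$.

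An algorithm that succeeded with probability $2/3$ on every valid instance would make this probability at least $2/3-o(1)$. For large $K$ this is a contradiction. ∎
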